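\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf Conditions under Which One Terminal Density Determines\\ the Entire Fault History of Saturating Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-based fault identification separates two fault profiles by the state densities they produce at the end of a time window. The available Wasserstein bounds give necessary conditions for this separation. We give sufficient conditions under which one terminal density determines the entire fault history. The system has at least two states, a constant invertible noise matrix, a plant that is linear outside a bounded set, and any number of saturating actuators with pairwise nonparallel gains. The effectiveness and the command offset of each actuator are unknown bounded measurable functions of time. Suppose that the initial law has Gaussian-type tails, as Gaussian and compactly supported laws do, and that two explicit linear independence conditions hold. Then the exact density at one time determines the initial law, every effectiveness history, and each offset wherever the corresponding effectiveness is nonzero. Without saturation this is false. The main tool is a Carleman estimate for narrow sectors, where backward uniqueness fails. For effectiveness faults, we deduce a positive but non-explicit 2-Wasserstein margin. We also prove uniqueness for general smooth Lipschitz plants and arbitrary initial laws, when the effectiveness profiles are piecewise analytic and a transversality condition holds.
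\end{abstract}

Actuators on spacecraft and other autonomous platforms can degrade slowly, fail abruptly, or work intermittently. A fault detection and identification (FDI) method should therefore determine a function of time for each actuator. Classical methods do so by monitoring residuals along a trajectory~\cite{chen}. Ibrahim, Taheri, Chung, and Hadaegh~\cite{source} instead compare the state densities propagated by fault-indexed Perron--Frobenius operators. They call two time-varying faults $\varepsilon$-identifiable when the terminal densities issued from one initial density are at least $\varepsilon$ apart in the 2-Wasserstein metric $\mathbb W_2$~\cite[Def.~4]{source}. Their contraction analysis bounds this distance from above~\cite[Thm.~3]{source}. It can rule identifiability out, but it cannot establish it.

Related uniqueness theorems use richer data or time-independent unknowns. Autonomous drifts and diffusions have been identified from the marginals over a whole time interval~\cite{guan,yuli}. Time-independent coefficients have been recovered from one final state~\cite{cristofol,linlin}. Alberola, Aroua, and Caro~\cite{caro} recover a super-exponentially decaying potential, depending on both space and time, from the final states of all initial data. In FDI, the companion paper~\cite{companion} uses joint laws at many times, on the grounds that a single snapshot may fail to distinguish faults. To our knowledge, no earlier theorem recovers measurable actuator fault histories from one density.

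There is a real obstruction in linear loops. With $n$ states and a Gaussian initial law, the terminal density is described by $n(n+3)/2$ numbers that depend continuously on the fault. By the Borsuk--Ulam theorem, every ball of fault profiles of larger dimension contains two profiles with the same terminal density.

We show that saturation can remove this obstruction, however large the saturation level is. Far from the origin, the state space splits into sectors in which all actuators are saturated. There the Fokker--Planck equation is linear up to a fault-dependent translation. We show that two solutions with the same terminal density are, at slightly earlier times, asymptotically translates of each other in each sector. Matching these translations across the layer between two sectors isolates one actuator. The difficulty is that the sectors are narrow. Backward uniqueness for the heat equation holds in half-spaces~\cite{ess} and wide cones~\cite{lisverak,ruland}, but an example of Escauriaza shows that it fails in cones of opening less than $90^\circ$ (see~\cite{lisverak}).

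The paper makes three contributions, all for a constant invertible noise matrix. First, Theorem~\ref{thm:sector} replaces backward uniqueness by a decay estimate. It applies to solutions within an exponential factor of a Gaussian, holds in arbitrarily narrow sectors, and reaches to a bounded distance from the face. Second, Theorem~\ref{thm:main} determines exactly which measurable faults and initial laws share a terminal density. It assumes a plant that is linear outside a bounded set, nonparallel gains, Gaussian-type tails, and two independence conditions. Its corollaries treat additive faults, $\mathbb W_2$ margins, and generic Lipschitz plants. Third, Theorem~\ref{thm:analytic} treats piecewise analytic effectiveness profiles under a transversality condition, for general smooth Lipschitz plants and any initial law.

\section{Preliminaries}
Let $n\ge2$ and $T>0$. Consider the closed loop
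\begin{equation}\label{eq:sde}
dx=\Bigl[Ax+f(x,t)+\sum_{i=1}^m\alpha_i(t)\,b_i\,\varphi_i\bigl(k_i\cdot x+\beta_i(t)\bigr)\Bigr]dt+\sigma\,dW,
\qquad x(0)\sim\mu_0,
\end{equation}
on $\R^n$, where $W$ is a standard Brownian motion independent of $x(0)$. The plant $Ax+f$, the input directions $b_i$, the gains $k_i$, the actuator characteristics $\varphi_i$, and $\sigma$ are known. The initial law $\mu_0$ and the fault profile $\mathbf w=(\alpha,\beta)\in L^\infty([0,T];\R^{2m})$ are unknown. Here $\alpha_i$ is the effectiveness of actuator $i$, and the offset $\beta_i$ collects reference signals and sensor biases. We allow $m>n$.

\begin{assumption}[Saturating loop]\label{as:loop}
The matrix $\sigma$ is constant and invertible. The function $f$ is bounded, measurable, Lipschitz in $x$ uniformly in $t$, and zero for $x$ outside a fixed bounded set. Each $\varphi_i:\R\to\R$ is Lipschitz and equals a constant $\varphi_i^\pm$ near $\pm\infty$, with $\varphi_i^+\ne\varphi_i^-$. The vectors $k_i$ are nonzero and pairwise nonparallel.
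\end{assumption}

We write $\rho(\cdot,t)=\mathscr P^{\mathbf w}_{0,t}\mu_0$ for the density of $x(t)$. This is the density that the probability-flow operator of~\cite{source} reproduces.

\begin{definition}[Gaussian-type tails]
For a symmetric matrix $S\succeq0$, the class $\mathcal G(S)$ consists of the probability measures $\mu$ for which there is a constant $C$ with
\[
\Bigl|\log\int e^{\zeta\cdot x}\mu(dx)-\tfrac12\zeta\cdot S\zeta\Bigr|\le C(1+|\zeta|),\qquad\zeta\in\R^n .
\]
\end{definition}

Compactly supported laws belong to $\mathcal G(0)$. Finite Gaussian mixtures with common covariance $S$ belong to $\mathcal G(S)$. For $\mu_0\in\mathcal G(\Sigma_0)$, set $\Xi=\sigma\sigma^\top$ and
\[
Q_t=\int_0^te^{As}\Xi e^{A^\top s}ds,\qquad
\Sigma_t=e^{At}\Sigma_0e^{A^\top t}+Q_t .
\]

\begin{assumption}[Independence]\label{as:ind}
For each $i$:
\begin{itemize}
\item[(a)] $b_i$ and $\Sigma_tk_i$ are linearly independent for every $t\in(0,T]$;
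\item[(b)] $\Sigma_tk_i$ and $(\Sigma_tA^\top+\Xi)k_i$ are linearly independent for some $t>0$.
\end{itemize}
\end{assumption}

Neither condition involves the fault. For $n\ge3$, (a) excludes only a Lebesgue-null cone of vectors $b_i$. Condition (b) is needed only for unknown offsets. If $\Sigma_0=0$, it follows from
\begin{equation}\label{eq:skew}
(\Xi A^\top-A\Xi)k_i\ne0 .
\end{equation}
Indeed, $\Sigma_tk_i/t\to\Xi k_i$ as $t\to0$, and
\[
(\Sigma_tA^\top+\Xi)k_i-\Sigma_tk_i/t=\tfrac t2(\Xi A^\top-A\Xi)k_i+O(t^2).
\]
The vector in~\eqref{eq:skew} is orthogonal to $k_i$, whereas $\Xi k_i$ is not.

Both assumptions are preserved by the change of variables $x\mapsto\sigma^{-1}x$. \emph{In the lemmas, in Theorem~\ref{thm:sector}, and in all proofs we therefore take $\sigma=I$.}

\subsection{Backward Uniqueness in the Whole Space}
Call a drift $F$ \emph{admissible} if it is measurable, Lipschitz in $x$ uniformly in $t$, and $F(0,\cdot)$ is bounded. We use the following standard facts for $dx=F\,dt+dW$. The transition density over a time $\eta$ is positive, continuous, and at most $C\eta^{-n/2}$~\cite{mpz}. At positive times the marginal densities solve $\partial_t\rho=\frac12\Delta\rho-\dv(F\rho)$ and lie locally in $W^{2,1}_p$ for all $p<\infty$. We also use the interior gradient, $L^2$-to-$L^\infty$, and $W^{2,1}_p$ estimates for parabolic equations~\cite{lieberman}.

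The first lemma is the classical Dirichlet-quotient argument~\cite{bardos}. We include it because the drift is unbounded.

\begin{lemma}[Backward uniqueness]\label{lem:bu}
Let $F$ be admissible. If two solutions of $dx=F\,dt+dW$ on $[s,t]$ have the same law at time $t$, they have the same law at every time in $[s,t]$.
\end{lemma}
\begin{proof}
The difference $u$ of the densities lies in $L^1\cap L^\infty$ after time $s$. By the energy estimate, $u(s')\in H^1$ for almost every $s'>s$. Suppose that $u(s')\ne0$ for such a time, and put $\Lambda=\|\nabla u\|^2/\|u\|^2$, with $L^2$ norms. If $F$ is smooth and bounded with bounded derivatives, then
\[
\dot\Lambda\|u\|^2=-\|\Delta u+\Lambda u\|^2+2\langle F\cdot\nabla u+(\dv F)u,\ \Delta u+\Lambda u\rangle .
\]
Integration by parts gives $|\langle F\cdot\nabla u,\Delta u\rangle|\le C\|\nabla u\|^2$ and $|\langle F\cdot\nabla u,u\rangle|\le C\|u\|^2$. Thus $\dot\Lambda\le C(1+\Lambda)$ and $\frac d{dt}\log\|u\|^2\ge-\Lambda-C$, so that
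\[
\|u(t)\|\ge\|u(s')\|\,e^{-C(1+\Lambda(s'))}.
\]
Here $C$ depends only on $n$, $t-s$, and the Lipschitz constant.

For general $F$, approximate it locally by such drifts with a common Lipschitz bound, keeping $u(s')$ fixed. The solutions converge in $L^1$ by Girsanov's theorem and are uniformly bounded, so they converge in $L^2$. The inequality persists and contradicts $u(t)=0$. Weak continuity of the laws finishes the proof.
\end{proof}

\subsection{Tails of the Fault-Driven Density}
Write the drift of~\eqref{eq:sde} as $Ax+N(x,t)$, where $N$ is bounded and Lipschitz in $x$. Let $p_N(s,\bar x;t,x)$ be the transition density, and let $p_0$ be the one for $N=0$. We compare them using the bridge form of Girsanov's theorem (see, e.g.,~\cite{delyon}).

\begin{lemma}[Transition density]\label{lem:kernel}
Put $\eta=t-s\in(0,T]$ and $\varpi=x-e^{A\eta}\bar x$. Then
\begin{equation}\label{eq:kbound}
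|\log(p_N/p_0)|\le C(1+|\varpi|).
\end{equation}
For each fixed $L$, as $\eta\to0$ and uniformly on $\{|x-\bar x|+\eta|x|\le L\}$,
\begin{equation}\label{eq:kasym}
\log\frac{p_N}{p_0}=\varpi\cdot\int_0^1N\bigl(\bar x+\theta(x-\bar x),s+\theta\eta\bigr)d\theta+o(1).
\end{equation}
\end{lemma}
\begin{proof}
One has $p_N/p_0=\E\exp(\int N\cdot dW-\frac12\int|N|^2du)$. Here $N$ is evaluated along the solution of $dZ=AZ\,du+dW$ with $Z(s)=\bar x$, conditioned on $Z(t)=x$. Under this conditioning,
\[
dW=d\widetilde W+e^{A^\top(t-u)}Q_{t-u}^{-1}\bigl(x-e^{A(t-u)}Z(u)\bigr)du
\]
for a Brownian motion $\widetilde W$. The vector in the last parentheses is Gaussian, with mean $Q_{t-u}Q_\eta^{-1}\varpi$ and covariance at most $Q_{t-u}$. The drift of $W$ is therefore $e^{A^\top(t-u)}Q_\eta^{-1}\varpi+\xi(u)$, where $\xi(u)$ is centered Gaussian with $\E|\xi(u)|^2\le C/(t-u)$. The exponent splits as $I_1+I_2$, with
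\[
I_1=\int N\cdot e^{A^\top(t-u)}Q_\eta^{-1}\varpi\,du,\qquad
I_2=\int N\cdot d\widetilde W+\int\bigl(N\cdot\xi-\tfrac12|N|^2\bigr)du .
\]
Clearly $|I_1|\le C|\varpi|$ and $\E|I_2|\le C\sqrt\eta$. Jensen's inequality for the probability measure $du/(2\sqrt{\eta(t-u)})$ bounds every exponential moment of $\int|\xi|\,du$, so $\E e^{2|I_2|}\le C$. These bounds give~\eqref{eq:kbound}.

In the regime of~\eqref{eq:kasym}, $\varpi$ is bounded and $e^{A^\top(t-u)}Q_\eta^{-1}=\eta^{-1}I+O(1)$. Moreover, $Z(s+\theta\eta)$ has mean $\bar x+\theta(x-\bar x)+O(\eta)$ and covariance $O(\eta)$. Hence $I_1+I_2$ differs from the main term of~\eqref{eq:kasym} by $O(\sqrt\eta)$ in $L^1$. Uniform integrability of $e^{I_1+I_2}$ gives the claim.
\end{proof}

For $t>0$, let $\bar\rho(\cdot,t)$ be the density of $\mathcal N(0,\Sigma_t)$, which solves the Fokker--Planck equation with drift $Ax$. Define
\[
P_t=\Sigma_t^{-1},\qquad B_t=A+P_t,\qquad r=\rho/\bar\rho .
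\]
The Chapman--Kolmogorov equation reads
\begin{equation}\label{eq:ck}
r(x,t)=\E\Bigl[r(Y,t-\eta)\,\frac{p_N}{p_0}(t-\eta,Y;t,x)\Bigr],\qquad Y\sim\mathcal N(Mx,\Gamma).
\end{equation}
Here $Y$ has the law of $Z(t-\eta)$ given $Z(t)=x$, for the linear process $Z$ with marginals $\bar\rho$. Gaussian conditioning gives $\Gamma\succ0$ and
\begin{equation}\label{eq:M}
e^{A\eta}M=I-Q_\eta P_t,\qquad M=I-\eta B_t+O(\eta^2),\qquad\Gamma=\eta I+O(\eta^2).
\end{equation}

\begin{lemma}[Tail estimates]\label{lem:tails}
Let $\mu_0\in\mathcal G(\Sigma_0)$. Uniformly for $t$ in compact subsets of $(0,T]$,
\begin{itemize}
\item[(i)] $|\log r(x,t)|\le C(1+|x|)$;
\item[(ii)] for each fixed $L$, $\sup_{|z|\le L}|\log r(x+z,t)-\log r(x,t)|=o(|x|)$ as $|x|\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $X=e^{At}x(0)$, $S=\Sigma_t-Q_t$, and $\zeta=P_tx$. Then $X$ has its law in $\mathcal G(S)$, and $x-X=Q_t\zeta-X'$ with $X'=X-S\zeta$. Let $\E_\zeta$ denote expectation under the law tilted by $e^{\zeta\cdot X}$. Expanding the exponent of $p_0$ and using~\eqref{eq:kbound},
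\[
r(x,t)=e^{O(1+|x|)}\,\E_\zeta\exp\bigl(-\tfrac12X'\cdot Q_t^{-1}X'+O(|X'|)\bigr).
\]
The integrand is bounded, which gives the upper bound. For the lower bound, note that
\[
\E_\zeta e^{\theta\cdot X'}\le\exp\bigl(\tfrac12\theta\cdot S\theta+C(1+|\zeta|+|\theta|)\bigr).
\]
Apply Chernoff's bound in the coordinate directions with $|\theta|=\sqrt{1+|\zeta|}$. It shows that $|X'|^2\le C(1+|\zeta|)$ with tilted probability at least $1/2$, as required.

(ii) Fix a small $\eta$ and apply~\eqref{eq:ck} at $x$ and at $x+z$. By (i) and~\eqref{eq:kbound}, the region $|Y-Mx|>|x|^{2/3}$ contributes at most $\exp(-c_\eta|x|^{4/3})$ to either expectation when $|x|$ is large. This is negligible by the lower bound in (i). On the complementary region, \eqref{eq:kbound} and~\eqref{eq:M} give $|\log(p_N/p_0)|\le C(\eta|x|+|x|^{2/3})$. The two Gaussian densities of $Y$ differ there by a factor $\exp(O_\eta(|x|^{2/3}))$. Thus the supremum in (ii) is at most $C\eta|x|+C_\eta|x|^{2/3}$, with $C$ independent of $\eta$. Since $\eta$ is arbitrary, (ii) follows.
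\end{proof}

In particular, for a unit vector $y$, bounded $z$, and $R\to\infty$,
\begin{equation}\label{eq:slope}
\log\rho(Ry+z,t)=\log\rho(Ry,t)-R\,z\cdot P_ty+o(R).
\end{equation}

\section{Backward Decay in Saturation Sectors}
If $u$ solves the Fokker--Planck equation with drift $Ax$ in some region, then $v=u/\bar\rho$ solves
\begin{equation}\label{eq:ratio}
\partial_tv=\tfrac12\Delta v-(B_tx)\cdot\nabla v
\end{equation}
there. This section estimates solutions of~\eqref{eq:ratio} that vanish at a final time in a sector, with no lateral boundary condition. We use the weight
\begin{equation}\label{eq:weight}
\Phi(s,\xi)=as\,\xi_1-\lambda(5-s^2)|\xi|^2-\tfrac{a^2}6(1-s)^2(1+2s),\qquad a=\lambda/8,
\end{equation}
on the cylinder $\mathcal C=[0,2]\times\{|\xi|\le1\}$. Combining a normal term that grows in time with a concave quadratic term is an idea of~\cite{ess}, and the commutator method is standard (see, e.g.,~\cite{ekpv}). The last term of~\eqref{eq:weight} is chosen so that $\Phi\le0$ on the face $\xi_1=0$, with equality at $(1,0)$, where the normal slope is positive.

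\begin{lemma}[Carleman estimate]\label{lem:carleman}
There are $\lambda\in(0,\frac14]$ and $G_0,h_0,C>0$, depending only on $n$, with the following property. Let $0<h\le h_0$, and let $G(s,\xi)$ be a smooth vector field, affine in $\xi$, with $\|G\|_{C^1(\mathcal C)}\le G_0$. Put $\mathcal L=h\partial_s-\frac12h^2\Delta+hG\cdot\nabla$. Then every smooth $U$ that vanishes near $|\xi|=1$ and at $s\in\{0,2\}$ satisfies
\[
\sqrt h\,\|e^{\Phi/h}U\|_{L^2(\mathcal C)}\le C\|e^{\Phi/h}\mathcal LU\|_{L^2(\mathcal C)} .
\]
\end{lemma}
\begin{proof}
Set $V=e^{\Phi/h}U$, $\gamma=\nabla\Phi+G$, and $q=\Phi_s+\frac12|\nabla\Phi|^2+G\cdot\nabla\Phi$. Then
\[
e^{\Phi/h}\mathcal LU=\mathcal AV+\mathcal SV-\tfrac h2(\dv G)V,\qquad
\mathcal A=h\bigl(\partial_s+\gamma\cdot\nabla+\tfrac12\dv\gamma\bigr),\qquad
\mathcal S=-\tfrac12h^2\Delta-q .
\]
Since $\dv\gamma$ does not depend on $\xi$, integration by parts gives
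\[
2\langle\mathcal SV,\mathcal AV\rangle=h\int(q_s+\gamma\cdot\nabla q)V^2+h^3\int\nabla V\cdot(D_\xi\gamma)\nabla V .
\]
We have $D_\xi\gamma=-2\lambda(5-s^2)I+D_\xi G$, whose symmetric part is at least $-11\lambda I$ when $G_0$ is small relative to $\lambda$. Also $\frac12h^2\|\nabla V\|^2=\langle\mathcal SV,V\rangle+\int qV^2$. Hence
\begin{equation}\label{eq:comm}
2\langle\mathcal SV,\mathcal AV\rangle\ge h\int\Theta V^2-22\lambda h\langle\mathcal SV,V\rangle,\qquad
\Theta=q_s+\gamma\cdot\nabla q-22\lambda q .
\end{equation}

For $G=0$, direct computation gives
\[
q=a\xi_1+a^2\bigl(s-\tfrac12s^2\bigr)+2\lambda s|\xi|^2-2\lambda as(5-s^2)\xi_1+2\lambda^2(5-s^2)^2|\xi|^2 .
\]
Write $\mathcal E=\lambda a^2+\lambda a|\xi|+\lambda^2|\xi|^2$. With absolute implied constants,
\[
q_s=a^2(1-s)+2\lambda|\xi|^2+O(\mathcal E),\qquad
\gamma\cdot\nabla q=a^2s+O(\mathcal E),\qquad
\lambda q=O(\mathcal E).
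\]
Thus $\Theta=a^2+2\lambda|\xi|^2+O(\mathcal E)$. Since $\mathcal E\le2\sqrt\lambda\,(a^2+\lambda|\xi|^2)$, we can fix $\lambda$ so small that $\Theta\ge a^2/2$. A nonzero $G$ changes $\Theta$ by $O(G_0)$, so we can then fix $G_0$ such that $\Theta\ge a^2/4$. By~\eqref{eq:comm},
\[
\|(\mathcal A+\mathcal S)V\|^2\ge\|\mathcal SV\|^2-22\lambda h\|\mathcal SV\|\|V\|+\tfrac14a^2h\|V\|^2
\ge\bigl(\tfrac14a^2h-121\lambda^2h^2\bigr)\|V\|^2 .
\]
For small $h$ the term $\frac h2(\dv G)V$ is absorbed, and the lemma follows.
\end{proof}

\begin{theorem}[Decay near the face of a sector]\label{thm:sector}
Let $0<\tau_0<\tau$, let $y,\nu$ be orthonormal vectors, and let $\delta,d_0,C_0>0$. Put
\[
\Omega_R=\{x:|x-Ry|<\delta R,\ \nu\cdot x>d_0\}.
\]
Suppose that, for all large $R$, $v$ is a smooth solution of~\eqref{eq:ratio} on $\Omega_R\times[\tau_0,\tau]$ with $|v|\le e^{C_0R}$ and $v(\cdot,\tau)=0$. Then there is $\varepsilon_0>0$ with the following property. For every $t_*\in(\tau-\varepsilon_0,\tau)$ and $K>0$, there is $d>d_0$ such that, for each fixed $L$ and all large $R$,
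\[
|v(x,t)|\le e^{-KR}\quad\text{whenever}\quad|t-t_*|\le L/R,\quad|x-Ry|\le L,\quad\nu\cdot x\ge d .
\]
\end{theorem}
\begin{proof}
Let $\varepsilon=\tau-t_*$, and choose axes with first direction $\nu$. Set
\[
t=\tau-(2-s)\varepsilon,\qquad x=Ry+d_0\nu+\delta R\xi,\qquad h=\varepsilon/(\delta R)^2 .
\]
Equation~\eqref{eq:ratio} becomes $\mathcal Lv=0$ with $G=\varepsilon B_tx/(\delta R)$. This field is affine in $\xi$, and $\|G\|_{C^1(\mathcal C)}\le C\varepsilon$ uniformly for large $R$. Choose $\varepsilon_0$ with $C\varepsilon_0\le G_0$ and $2\varepsilon_0<\tau-\tau_0$.

Let $U=\chi v$ with $\chi=\chi_1(s)\chi_2(|\xi|)\chi_3(\delta R\xi_1)$. The smooth cutoff $\chi_1$ rises from $0$ to $1$ on $[\lambda/2,\lambda]$, $\chi_2$ falls from $1$ to $0$ on $[\frac12,\frac34]$, and $\chi_3$ rises from $0$ to $1$ on $[1,2]$. Since $v(\cdot,\tau)=0$, Lemma~\ref{lem:carleman} applies to $U$ for large $R$. The function $\mathcal LU$ is supported in the union of three regions:
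\begin{itemize}
\item Where $s\le\lambda$, one has $\Phi\le a^2\bigl(s^2/(4\lambda)-(1-3s^2)/6\bigr)\le0$.
\item Where $|\xi|\ge\frac12$, one has $\Phi\le\lambda|\xi|(\frac14-|\xi|)\le0$.
\item Where $\delta R\xi_1\le2$, one has $\Phi/h\le4\kappa R$, with $\kappa=a\delta/\varepsilon$.
\end{itemize}
The drift in~\eqref{eq:ratio} is $O(R)$. The interior gradient estimate on backward cylinders of radius $1/R$ and depth $1/R^2$ therefore gives $|\nabla_xv|\le CRe^{C_0R}$ on the support of $\chi$. Lemma~\ref{lem:carleman} now yields
\[
\|e^{\Phi/h}U\|_{L^2(\mathcal C)}\le R^Ce^{(C_0+4\kappa)R}.
\]

Suppose $|t-t_*|\le(L+1)/R$ and $|x-Ry|\le L+1$. Then $s=1+O(1/R)$ and $\xi=O(1/R)$, so
\[
\Phi/h=\kappa R(\nu\cdot x-d_0)+O(1).
\]
Also $\chi=1$ at such points when $\nu\cdot x\ge d_0+2$. The $L^2$-to-$L^\infty$ estimate on the same small cylinders gives
\[
|v(x,t)|\le R^C\exp\bigl[\bigl(C_0+4\kappa-\kappa(\nu\cdot x-d_0)\bigr)R\bigr]
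\]
for $|t-t_*|\le L/R$, $|x-Ry|\le L$, $\nu\cdot x\ge d_0+3$, and large $R$. Take $d=d_0+4+(C_0+K+1)/\kappa$.
\end{proof}

The distance $d$ does not depend on $R$. This is what allows estimates from two adjacent sectors to be compared through~\eqref{eq:slope}.

\section{Fault Identification from One Terminal Density}

\begin{theorem}[Identification of measurable fault histories]\label{thm:main}
Let $\mu_0\in\mathcal G(\Sigma_0)$, and let Assumptions~\ref{as:loop} and~\ref{as:ind} hold. Let $\mu_0'$ be any probability measure, and let $\mathbf w=(\alpha,\beta)$ and $\mathbf w'=(\alpha',\beta')$ be bounded measurable fault profiles. Then
\[
\mathscr P^{\mathbf w}_{0,T}\mu_0=\mathscr P^{\mathbf w'}_{0,T}\mu_0'
\]
if and only if $\mu_0=\mu_0'$ and, for every $i$ and almost every $t\in[0,T]$,
\begin{equation}\label{eq:concl}
\alpha_i(t)=\alpha_i'(t),\qquad\alpha_i(t)\bigl(\beta_i(t)-\beta_i'(t)\bigr)=0 .
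\end{equation}
If it is known that $\beta=\beta'$, Assumption~\ref{as:ind}(b) is not needed.
\end{theorem}

\begin{proof}
Under~\eqref{eq:concl} the two drifts coincide, which proves sufficiency. Conversely, assume that the terminal densities agree. Primes refer to the second system. Extend both faults and $f$ by zero beyond $T$.

The state $x(T)$ is the sum of $e^{AT}x(0)$, an independent $\mathcal N(0,Q_T)$ vector, and a bounded random vector. Its law therefore belongs to $\mathcal G(\Sigma_T)$ exactly when the initial law belongs to $\mathcal G(\Sigma_0)$. It follows that $\mu_0'\in\mathcal G(\Sigma_0)$, so Lemma~\ref{lem:tails} applies to both systems.

In Steps 1--3 we assume $\rho(\cdot,\tau)=\rho'(\cdot,\tau)$ for some $\tau\in(0,T]$, and prove~\eqref{eq:concl} on an interval $(\tau-\varepsilon,\tau)$.

\emph{Step 1: Comparison in two adjacent sectors.}
Fix an actuator $i$, drop its index, and put $\nu=k/|k|$. Call a unit vector $y\in k^\perp$ \emph{regular} if $k_j\cdot y\ne0$ for all $j\ne i$. Since the gains are nonparallel, regular vectors are dense in the unit sphere of $k^\perp$.

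Fix a regular $y$. If $\delta$ is small and $R$ is large, then $f$ vanishes and all other actuators are saturated on the ball $|x-Ry|<2\delta R$. On this ball,
\begin{equation}\label{eq:local}
N(x,t)=N_0(t)+\alpha(t)\,b\,\varphi(k\cdot x+\beta(t)),
\end{equation}
where $N_0(t)$ is a fixed linear combination of the vectors $\alpha_j(t)b_j$, $j\ne i$. Define the translations $c_\pm$ by
\[
\dot c_\pm=Ac_\pm+N_0+\alpha b\varphi^\pm,\qquad c_\pm(\tau)=0,
\]
and define $c_\pm'$ in the same way.

The function $\rho(x+c_\pm(t),t)$ is the density of $x(t)-c_\pm(t)$. For a large fixed $d_0$, the drift of this process equals $Ax$ on $\{|x-Ry|<\delta R,\ \pm\nu\cdot x>d_0\}$. Therefore
\[
v_\pm(x,t)=\frac{\rho(x+c_\pm(t),t)-\rho'(x+c_\pm'(t),t)}{\bar\rho(x,t)}
\]
solves~\eqref{eq:ratio} there, and it is smooth by interior regularity. It vanishes at $t=\tau$. By Lemma~\ref{lem:tails}(i), each of its two terms lies between $e^{-CR}$ and $e^{CR}$ for $t\in[\tau/2,\tau]$.

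Apply Theorem~\ref{thm:sector} with normals $\pm\nu$ and $K>C$. For every $t_*$ in an interval $(\tau-\varepsilon,\tau)$, there is $d$ such that, for each fixed $L$,
\begin{equation}\label{eq:match}
\frac{\rho(x+c_\pm(t),t)}{\rho'(x+c_\pm'(t),t)}\longrightarrow1\quad(R\to\infty)
\end{equation}
uniformly on $\{|t-t_*|\le L/R,\ |x-Ry|\le L,\ \pm\nu\cdot x\ge d\}$.

\emph{Step 2: Effectiveness.}
Evaluate~\eqref{eq:match} at $t=t_*$ and $x=Ry\pm d\nu$, and apply~\eqref{eq:slope} to both densities. For both signs,
\[
\lim_{R\to\infty}\frac1R\log\frac{\rho(Ry,t)}{\rho'(Ry,t)}=\bigl(c_\pm(t)-c_\pm'(t)\bigr)\cdot P_ty .
\]
The left side does not depend on the sign. Hence $D(t)\cdot P_ty=0$ for $D=(c_+-c_+')-(c_--c_-')$. This function solves
\begin{equation}\label{eq:D}
\dot D=AD+(\varphi^+-\varphi^-)(\alpha-\alpha')b,\qquad D(\tau)=0 .
\end{equation}
The other actuators have cancelled, so $D$ does not depend on $y$.

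Let $y$ run through a basis of $k^\perp$ consisting of regular vectors, and take the smallest of the resulting values of $\varepsilon$. Then $D(t)$ is a multiple of $\Sigma_tk$ on $(\tau-\varepsilon,\tau)$. By Assumption~\ref{as:ind}(a), there is a vector $\ell$ with $\ell\cdot b=0$ and $\ell\cdot\Sigma_\tau k\ne0$. After decreasing $\varepsilon$, we have $|D|\le C|\ell\cdot D|$, and so
\[
\Bigl|\frac d{dt}(\ell\cdot D)\Bigr|=|\ell\cdot AD|\le C|\ell\cdot D| .
\]
Gr\"onwall's inequality gives $D=0$. By~\eqref{eq:D}, $\alpha=\alpha'$ almost everywhere on $(\tau-\varepsilon,\tau)$. Carry this out for every actuator, with a common $\varepsilon$.

\emph{Step 3: Offsets.}
This step is omitted if $\beta=\beta'$. Fix an actuator again. By Assumption~\ref{as:ind}(a), $y\mapsto b\cdot P_\tau y$ is a nonzero functional on $k^\perp$. Since $\Sigma_tB_t^\top k=(\Sigma_tA^\top+I)k$, Assumption~\ref{as:ind}(b) says the same of $y\mapsto k\cdot B_ty$ for some $t>0$. Choose a regular $y$ outside both kernels. The functions $b\cdot P_ty$ and $k\cdot B_ty$ are analytic in $t>0$, so their zeros are isolated.

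Decrease $\varepsilon$ so that Step 1 applies to this $y$. Fix $t_*\in(\tau-\varepsilon,\tau)$ that avoids these zeros and is a Lebesgue point of $\alpha,\beta,\beta'$. By Step 2, $N_0=N_0'$ and $c_\pm=c_\pm'$ on the interval. After increasing $d$, \eqref{eq:match} therefore gives, for each fixed $L$,
\begin{equation}\label{eq:match2}
r'/r\to1\quad\text{uniformly on }\{|t-t_*|\le L/R,\ |x-Ry|\le L,\ |\nu\cdot x|\ge d\}.
\end{equation}

We now follow the paths that cross the unsaturated layer just before $t_*$. Put $z=B_{t_*}y$, so that $k\cdot z\ne0$. Choose $l$ with $l|\nu\cdot z|\ge d+2$, and so large that the actuator is saturated in both systems when $|k\cdot x|\ge l|k\cdot z|$. Apply~\eqref{eq:ck} to both systems with
\[
t=t_*,\qquad x=Ry+lz,\qquad\eta=2l/R .
\]
By~\eqref{eq:M}, $Mx=Ry-lz+O(1/R)$ and $\Gamma=O(1/R)$.

We claim that, for each $\vartheta>0$, the event $|Y-Mx|>\vartheta$ contributes a fraction $o(1)$ of either expectation. Let $r_0=r(Mx,t_*-\eta)$. For any fixed $L_1$, Lemma~\ref{lem:tails}(ii) and~\eqref{eq:kbound} show that the integrand equals $r_0e^{o(R)}$ on $|Y-Mx|\le L_1$. Thus $r(x,t_*)\ge r_0e^{-o(R)}$, while the shell $\vartheta<|Y-Mx|\le L_1$ contributes at most $r_0e^{-c\vartheta^2R+o(R)}$. Beyond $L_1$, the integrand is at most $r_0e^{C(R+|Y-Mx|)}$ by Lemma~\ref{lem:tails}(i) and~\eqref{eq:kbound}. That region contributes at most $r_0e^{-R}$ if $L_1$ is large. The same argument applies to $r'$, which proves the claim.

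We may therefore restrict both expectations to $|Y-Mx|\le\vartheta_R$, for some $\vartheta_R\to0$. On this set, $(r'/r)(Y,t_*-\eta)\to1$ by~\eqref{eq:match2}, and $x-e^{A\eta}Y=2lP_{t_*}y+o(1)$ by~\eqref{eq:M}. Using~\eqref{eq:kasym}, \eqref{eq:local}, and the Lebesgue point property, we find that $\log(p_{N'}/p_N)$ converges uniformly on this set to
\begin{align*}
J&=\alpha(t_*)\,(b\cdot P_{t_*}y)\int_{-l}^{l}\Bigl[\varphi\bigl(\theta\,k\cdot z+\beta'(t_*)\bigr)-\varphi\bigl(\theta\,k\cdot z+\beta(t_*)\bigr)\Bigr]d\theta\\
&=\frac{(b\cdot P_{t_*}y)(\varphi^+-\varphi^-)}{|k\cdot z|}\,\alpha(t_*)\bigl(\beta'(t_*)-\beta(t_*)\bigr).
\end{align*}
Hence $(r'/r)(x,t_*)\to e^J$. By~\eqref{eq:match2} this limit is $1$, so $J=0$. This proves the second identity in~\eqref{eq:concl} for almost every $t_*$ in the interval.

\emph{Step 4: Continuation to the initial time.}
Let $\tau$ be the infimum of the times $t\in[0,T]$ such that the laws agree on $[t,T]$ and~\eqref{eq:concl} holds almost everywhere on $[t,T]$. By weak continuity, the laws agree at $\tau$. If $\tau>0$, Steps 1--3 show that the drifts coincide on some interval $(\tau-\varepsilon,\tau)$. By Lemma~\ref{lem:bu} the laws coincide there too, contradicting the definition of $\tau$. Thus $\tau=0$ and $\mu_0=\mu_0'$.
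\end{proof}

Theorem~\ref{thm:main} also limits recovery. Under its hypotheses, once an effectiveness has left its nominal value on a set of positive measure, no later schedule of $\alpha$ and $\beta$ restores the nominal density exactly at time $T$.

For linear plants, the theorem also describes all ambiguities caused by additive faults.

\begin{corollary}[Additive faults]\label{cor:additive}
Under the hypotheses of Theorem~\ref{thm:main}, including Assumption~\ref{as:ind}(b), let $f=0$. Add unknown terms $\psi,\psi'\in L^\infty([0,T];\R^n)$ to the two drifts, and let $c$ solve $\dot c=Ac+\psi-\psi'$ with $c(T)=0$. The terminal densities agree if and only if $\mu_0$ is the translate of $\mu_0'$ by $c(0)$ and, almost everywhere,
\[
\alpha_i=\alpha_i',\qquad\alpha_i\,(\beta_i-\beta_i'+k_i\cdot c)=0,\qquad i=1,\dots,m .
\]
\end{corollary}
\begin{proof}
Let $\dot H=AH+\psi$ with $H(T)=0$. Then $x-H$ solves~\eqref{eq:sde} with offsets $\beta_i+k_i\cdot H$, and it has the same terminal value as $x$. Treat the second system likewise, note that $c=H-H'$, and apply Theorem~\ref{thm:main}.
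\end{proof}

\section{Identifiability Margins and Nonlinear Plants}
\subsection{Wasserstein Margins}
We now obtain a sufficient condition for $\varepsilon$-identifiability in the sense of~\cite{source}. Fix $\beta$ and $\mu_0\in\mathcal G(\Sigma_0)$, and write $\rho_T^\alpha$ for the terminal density. Let $\mathscr F$ be the set of all measurable profiles $\alpha:[0,T]\to[0,1]^m$, up to null sets, with the metric
\[
\operatorname{dist}(\alpha,\alpha')=\max_{t\le T}\Bigl|\int_0^t(\alpha-\alpha')\,ds\Bigr| .
\]
This metric induces the weak-$*$ topology, so $\mathscr F$ is compact.

\begin{corollary}[Margin and consistency]\label{cor:margin}
Let Assumptions~\ref{as:loop} and~\ref{as:ind}(a) hold. For every $\eta>0$ there is $\varepsilon>0$ such that all $\alpha,\alpha'\in\mathscr F$ satisfy
\[
\operatorname{dist}(\alpha,\alpha')\ge\eta\ \Longrightarrow\ \mathbb W_2(\rho_T^\alpha,\rho_T^{\alpha'})\ge\varepsilon .
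\]
Let $\widehat\rho_j$ be the empirical law of $j$ independent samples from $\rho_T^\alpha$. Then any minimizers $\widehat\alpha_j$ of $\alpha'\mapsto\mathbb W_2(\rho_T^{\alpha'},\widehat\rho_j)$ over $\mathscr F$ converge to $\alpha$ in $\operatorname{dist}$ almost surely.
\end{corollary}
\begin{proof}
Let $\alpha^j\to\alpha$, and drive all systems by the same initial state and noise. Gr\"onwall's inequality gives
\[
|x^j(T)-x(T)|\le C\max_{t\le T}\Bigl|\sum_i\int_0^t(\alpha_i^j-\alpha_i)\,b_i\,\varphi_i(k_i\cdot x(s)+\beta_i)\,ds\Bigr| .
\]
The right side is bounded, and it tends to zero almost surely by weak-$*$ convergence and equicontinuity in $t$. Hence $\alpha\mapsto\rho_T^\alpha$ is continuous in $\mathbb W_2$. It is injective by Theorem~\ref{thm:main}, so compactness gives the margin. The last claim follows from $\mathbb W_2(\rho_T^{\widehat\alpha_j},\rho_T^\alpha)\le2\mathbb W_2(\widehat\rho_j,\rho_T^\alpha)\to0$.
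\end{proof}

\begin{corollary}[Generic Lipschitz plants]\label{cor:generic}
Let $\sigma,\varphi_i,k_i$ satisfy Assumption~\ref{as:loop}, and let Assumption~\ref{as:ind}(a) hold for some matrix $A$ with $\|A\|<L$. Replace the plant $Ax+f$ in~\eqref{eq:sde} by an $L$-Lipschitz vector field $F(x)$. In the space of such fields, with the topology of locally uniform convergence, the conclusions of Corollary~\ref{cor:margin} hold on a dense $G_\delta$ set.
\end{corollary}
\begin{proof}
The preceding Gr\"onwall argument shows that $\rho_T^\alpha$ is jointly continuous in $(F,\alpha)$. By compactness of $\mathscr F$, the plants with a positive margin for $\eta=1/j$ form an open set $O_j$. It remains to show that $\bigcap_jO_j$ is dense.

Given $F$, take $\theta<1$ close to $1$. Take a smooth compactly supported $\chi$ with values in $[0,1]$, equal to $1$ on a large ball, and with $\sup_x(1+|x|)|\nabla\chi|$ small. Then $Ax+\chi(\theta F-Ax)$ is $L$-Lipschitz and close to $F$. It satisfies Assumption~\ref{as:loop}, so it lies in every $O_j$.
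\end{proof}

\subsection{Piecewise Analytic Faults}
Abrupt failures and smooth degradation are described by piecewise analytic profiles. This means that $[0,T]$ splits into finitely many intervals, on the interior of each of which the profile agrees with a function analytic near the closure. The number and location of the switching times are unknown. For these faults a local argument at the corner of the saturation replaces the tail analysis. Consider
\begin{equation}\label{eq:general}
dx=\Bigl[F(x,t)+\sum_{i=1}^m\alpha_i(t)\,g_i(x,t)\operatorname{sat}\bigl(u_i(x,t)\bigr)\Bigr]dt+\sigma\,dW,
\end{equation}
where $\operatorname{sat}(z)=\max(-1,\min(1,z))$.

\begin{theorem}[General plants and initial laws]\label{thm:analytic}
Let $\sigma$ be constant and invertible, and let $F,g_i,u_i$ be smooth on $\R^n\times\R$. Let $F$ and $g_i\operatorname{sat}(u_i)$ be Lipschitz in $x$, uniformly on bounded time intervals. Suppose that, for each $i$ and each $t\in(0,T]$, there is a point $x$ at which
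\[
|u_i|=1,\qquad g_i\cdot\nabla u_i\ne0,\qquad|u_l|\ne1\quad(l\ne i).
\]
If two piecewise analytic profiles $\alpha,\alpha'$ and two arbitrary initial laws give the same density at time $T$ in~\eqref{eq:general}, then $\alpha=\alpha'$ almost everywhere and the initial laws coincide.
\end{theorem}
\begin{proof}
As in Step 4 above, it suffices to show that $\rho(\cdot,\tau)=\rho'(\cdot,\tau)$ with $\tau>0$ implies $\alpha=\alpha'$ just before $\tau$. Continue both profiles analytically from the left slightly beyond $\tau$. Suppose that their difference is not identically zero. Let $j\ge0$ be the least integer for which $\kappa=(\alpha-\alpha')^{(j)}(\tau)$ is nonzero, and choose $i$ with $\kappa_i\ne0$.

Near the point supplied by the hypothesis for $(i,\tau)$, use $u_i(x,t)$ as the first spatial coordinate. The Fokker--Planck equation becomes $\partial_t\rho=\mathcal M\rho$, with $\mathcal M$ uniformly elliptic. Its principal coefficients are smooth. Its lower-order coefficients are smooth up to a fixed hyperplane from either side, so all their time derivatives are locally bounded. Difference quotients in $t$ and the interior $W^{2,1}_p$ estimate show that $t\mapsto\rho(\cdot,t)$ is $C^\infty$ with values in $W^{2,p}_{\rm loc}$, for $p>n$. The same holds for $\rho'$.

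The difference $v=\rho-\rho'$ satisfies
\[
\partial_tv=\mathcal Mv-\sum_l(\alpha_l-\alpha_l')H_l,\qquad H_l=\dv_x\bigl(g_l\operatorname{sat}(u_l)\rho'\bigr).
\]
Since $v(\tau)=0$, repeated differentiation in $t$ gives
\[
\partial_t^pv(\tau)=0\quad(0\le p\le j),\qquad\partial_t^{j+1}v(\tau)=-\sum_l\kappa_lH_l(\tau).
\]
The left side of the last identity is continuous in space. So is $H_l(\tau)$ for $l\ne i$, near the chosen point. However, $H_i(\tau)$ jumps across the hyperplane by $\pm\rho'\,g_i\cdot\nabla u_i$, which is nonzero because $\rho'>0$. This contradicts $\kappa_i\ne0$.
\end{proof}

\section{Spacecraft Example}
We verify the hypotheses for a simplified form of the four-wheel attitude benchmark in~\cite{source}. The state $(\theta,\omega,\omega_w)\in\R^{10}$ consists of the attitude, body rates, and wheel speeds. We keep the saturated proportional-derivative controller and drop the gyroscopic and kinematic nonlinearities, so that $Ax=(\omega,0,0)$ and $f=0$. We replace the multiplicative noise of the benchmark by a constant invertible diagonal $\sigma$, and take $\mu_0$ compactly supported.

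Let $a_i\in\R^3$ be the $i$th row of the pseudoinverse of the wheel allocation matrix. Then
\[
k_i=-(K_pa_i,\ K_da_i,\ 0),
\]
with $K_p,K_d$ positive diagonal, and the reference attitude enters through $\beta_i$. For tetrahedral mounting the $a_i$ are pairwise nonparallel, and so are the $k_i$. Thus Assumption~\ref{as:loop} holds.

The matrix $\Sigma_t=Q_t$ does not couple $\omega_w$ to $(\theta,\omega)$. Hence the nonzero vector $\Sigma_tk_i$ has no wheel-speed component. The vector $b_i$ has one, because each motor accelerates its own wheel. This gives Assumption~\ref{as:ind}(a) for every $T$. Finally, let $\Xi_\omega$ be the body-rate block of $\Xi$. The attitude component of $(\Xi A^\top-A\Xi)k_i$ equals $\Xi_\omega K_da_i\ne0$, so~\eqref{eq:skew} gives Assumption~\ref{as:ind}(b).

In this model, the density at any one time therefore determines all four measurable effectiveness histories up to that time. It also determines each command offset while the corresponding wheel is effective, and the initial law.

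\section{Conclusion}
One exact terminal density determines the measurable fault history and the initial law of a saturating loop under Assumptions~\ref{as:loop} and~\ref{as:ind} and Gaussian-type tails. The only exception is the offset of an actuator whose effectiveness is zero. The proof carries equality of densities backward in narrow sectors by a Carleman estimate, and reads off each fault at the layer between two sectors. For piecewise analytic effectiveness profiles, a transversality condition replaces the restrictions on the far-field plant and the initial law.

These are uniqueness results. The margin in Corollary~\ref{cor:margin} comes from compactness and may be very small, and we prove no sample-size bound. Degenerate or state-dependent noise is not covered. Explicit stability estimates, and measurable faults for a prescribed plant that is nonlinear at infinity, are left open.

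\end{document}
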